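# Exact Worst-Case Regret under Asymmetry of Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric PCFR⁺ (APCFR⁺) multiplies the prediction of Predictive CFR⁺ (PCFR⁺) by $1/(1+\alpha)$. Its counterfactual regret at an information set is at most $\sqrt{V/(1+\alpha)+\alpha P}$, where $V$ is the total squared prediction error and $P$ is the total squared movement of the implicit accumulated regret. We determine how far this guarantee can be improved, in the worst case over runs with given budgets on $V$ and $P$.

1. One two-action sequence forces every schedule of asymmetries, even one chosen in hindsight, arbitrarily close to the optimally tuned bound. In particular, the bound is tight for every $\alpha$, including its constant.
2. PCFR⁺, with no asymmetry at all, is already within a factor $2^{1/4}$ of this optimum, and the factor is sharp. We find the exact factor for every fixed $\alpha<1$. It is smallest at $\alpha\approx0.426$.
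3. For $\alpha\ge1$ the factor is infinite. Over $T$ iterations, the largest ratio of regret to $\sqrt V$ is $\Theta(T^{1/6})$ at $\alpha=1$ and $\Theta(\sqrt T)$ for fixed $\alpha>1$.

Up to scaling, all our hard sequences occur in self-play in zero-sum games of size $O(T)$. The results concern regret at one information set, not exploitability.

## 1 Introduction

Counterfactual Regret Minimization (CFR) solves two-player zero-sum imperfect-information games by running a regret minimizer at every information set (infoset) (Zinkevich et al. 2007). CFR⁺ (Tammelin 2014) clips the accumulated regrets at zero. PCFR⁺ (Farina, Kroer, and Sandholm 2021) also adds the latest instantaneous regret, as a prediction of the next one, before choosing a strategy.

Meng et al. (2026) propose to shrink this prediction by a factor $1+\alpha$. Their algorithm APCFR⁺ learns $\alpha$, and its simple variant SAPCFR⁺ fixes $\alpha=2$. They support both with the bound $\sqrt{V/(1+\alpha)+\alpha P}$, which is $\sqrt V$ for PCFR⁺. When $V$ is much larger than $P$, tuning $\alpha$ lowers this bound by an arbitrarily large factor. They leave better rules for learning $\alpha$ to future work.

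We ask how much of this gain is real and whether a better rule could gain more. Our measure is the worst-case regret at an infoset over all runs that respect given budgets on $V$ and $P$.

We first show that no rule can beat the optimally tuned bound. For $V\ge P$, the best achievable regret is exactly
$$\sqrt{2\sqrt{VP}-P}.$$
When instantaneous regrets have a known bound that is small relative to both budgets, a slight change to the learning rule of Meng et al. attains this value asymptotically.

We then show that most of the apparent gain comes from the analysis. On every run, PCFR⁺ satisfies the APCFR⁺ bound for all values of $\alpha$ at once, up to a factor $2^{1/4}\approx1.19$. Hence this factor is the most that asymmetry can gain in our measure, and the gain is approached as $V/P\to\infty$.

Finally, the possible loss is unbounded. For $\alpha<1$ the regret is at most $\sqrt{V/(1-\alpha^2)}$, with the best possible constant. At $\alpha=1$ it can be of order $T^{1/6}\sqrt V$, and for SAPCFR⁺ of order $\sqrt{TV}$. Both orders are tight.

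## 2 Related Work

Farina, Kroer, and Sandholm (2021) bound the regret of the local minimizer of PCFR⁺ by $\sqrt{2V}$, and Meng et al. (2026) improve this to $\sqrt V$. Farina et al. (2023) give sequences on which this minimizer is unstable. Hait et al. (2025) prove an $\Omega(\sqrt T)$ lower bound on its alternating regret. Zhang, Anagnostides, and Sandholm (2025) modify its update so that the norm of the regret vector never decreases. These works do not determine the worst case as a function of $V$ and $P$.

The closest later work is by Nguyen et al. (2026), who study fixed prediction multipliers. They show that the multiplier $1/2$, which is $\alpha=1$, is the only one satisfying their alternating version of the "regret bounded by variation in utilities" (RVU) property. They also show that a learner can converge under alternation while violating the standard RVU property. Their analysis uses a corrected squared norm. Thus neither the special role of $\alpha=1$ nor the idea of correcting the norm originates here. To our knowledge, the exact constants, the comparison with PCFR⁺ and the exponent $1/6$ are new.

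Dewasurendra and Jayawardhana (2026) give an exact one-step accounting for Regret Matching⁺ without predictions. Gravin, Peres, and Sivan (2016) prove exact lower bounds for families of multiplicative weights algorithms, in the same spirit as ours. Our upper bound uses a storage function in the sense of Willems (1972).

## 3 Preliminaries

**Counterfactual regret.** Fix an infoset and omit it from the notation. At iteration $t$, it plays a distribution $\sigma^t$ over its actions and receives a vector $u^t$ of counterfactual values. Define
$$r^t=u^t-\langle u^t,\sigma^t\rangle\mathbf 1,\qquad \mathrm{Reg}_T=\max_a\sum_{t=1}^Tr^t(a).$$
Until Section 5, the values $u^t$ are arbitrary. Unmarked norms are Euclidean.

**APCFR⁺.** A *schedule* is any sequence $\alpha^t\in[0,\infty]$, where the superscript is the iteration. Write $\beta^t=1/(1+\alpha^t)$. Starting from $R^1=r^0=0$, the explicit and implicit accumulated regrets are
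$$\hat R^t=[R^t+\beta^tr^{t-1}]^+,\qquad R^{t+1}=[R^t+r^t]^+ .$$
The strategy is $\sigma^t=\hat R^t/\|\hat R^t\|_1$, and it is uniform if $\hat R^t=0$. The constant schedules $0$, $2$ and $\infty$ give PCFR⁺, SAPCFR⁺ and CFR⁺. We always have
$$\langle r^t,\hat R^t\rangle=0,\qquad \mathrm{Reg}_T\le\|R^{T+1}\|. \tag{1}$$

**The known bound.** For finite $\alpha^t\ge0$, Theorem 4.1 of Meng et al. (2026) states that
$$\mathrm{Reg}_T\le\sqrt{\sum_{t=1}^T\Big(\frac{\|r^t-r^{t-1}\|^2}{1+\alpha^t}+\alpha^t\|R^{t+1}-R^t\|^2\Big)}. \tag{2}$$
We call its two ingredients the *inaccuracy* and the *movement*:
$$V_T=\sum_{t=1}^T\|r^t-r^{t-1}\|^2,\qquad P_T=\sum_{t=1}^T\|R^{t+1}-R^t\|^2 .$$
For a given schedule, multiplying all values by $\lambda>0$ leaves the strategies unchanged. It multiplies $\mathrm{Reg}_T$ by $\lambda$, and $V_T$ and $P_T$ by $\lambda^2$.

**Worst-case regret.** For a fixed $\alpha\in[0,\infty)$, write $\beta=1/(1+\alpha)$. For budgets $V,P>0$, let $W_\alpha(V,P)$ be the supremum of $\mathrm{Reg}_T$ over all action sets, horizons and value sequences with $V_T\le V$ and $P_T\le P$. The optimally tuned form of Eq. (2) is $W_*$, where
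$$W_*(V,P)^2=\min_{\alpha\ge0}\Big(\frac V{1+\alpha}+\alpha P\Big)=\begin{cases}2\sqrt{VP}-P,&V\ge P,\\ V,&V\le P.\end{cases}$$

## 4 Methodology

We first bound all schedules from below. We then analyze each fixed asymmetry, and finally show how to reach the lower bound online.

### 4.1 A Lower Bound for Every Schedule

**Theorem 4.1.** [Proof is in Appendix A.] For all $V,P>0$ and $\delta\in(0,1)$, there is a finite two-action value sequence on which every schedule satisfies
$$V_T\le V,\qquad P_T\le P,\qquad \max_t\|r^t\|^2\le\delta\min\{V,P\},\qquad \mathrm{Reg}_T\ge(1-\delta)W_*(V,P).$$

The sequence is fixed before the schedule, so the theorem covers adaptive rules and rules that know the future. With $V=(1+\alpha)^2P$, it shows that the constant in Eq. (2) cannot be lowered for any fixed $\alpha$.

**Why the schedule does not matter.** Let the first action have a large accumulated regret $\rho$. Slowly raise the accumulated regret of the second action to $1$, which lowers $\rho^2$ by about $1$. Now give the second action the value $-M$, where $M\ge1$. Its probability is about $1/\rho$, so $\rho^2$ rises by about $2M$. The prediction at this moment is zero, so its step size is irrelevant. Then return the value slowly to zero while the second action is unplayed. In the limit, each such cycle adds $M^2$ to the inaccuracy, $1$ to the movement and $2M-1$ to the squared regret.

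### 4.2 The Worst-Case Regret of a Fixed Asymmetry

Eq. (2) uses one parameter both to run the algorithm and to analyze it. The next theorem separates these roles.

**Theorem 4.2.** [Proof is in Appendix B.] Fix $\alpha\in[0,\infty)$. For every $\gamma\ge0$ with $\gamma>1-2\beta$, every run satisfies
$$\|R^{T+1}\|^2\le A_\alpha(\gamma)V_T+\gamma P_T,$$
where
$$A_\alpha(\gamma)=\frac1{1+\gamma}+\frac{\big(\beta-\frac1{1+\gamma}\big)^2}{\gamma+2\beta-1}=\frac{\beta^2+\big(\frac{\gamma}{1+\gamma}\big)^2}{\gamma+2\beta-1}.$$
Moreover, if $\alpha\ge1$, or if $\alpha=0$ and $V\le16P/3$, then
$$W_\alpha(V,P)^2=\inf_\gamma\big(A_\alpha(\gamma)V+\gamma P\big).$$

The choice $\gamma=\alpha$ recovers Eq. (2) for a constant schedule. Meng et al. derive SAPCFR⁺ from the ratio $V=4P$. At this ratio, the squared regrets in units of $P$ are as follows.

| Algorithm | Bound from Eq. (2) | Exact worst case (rounded) |
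|---|---|---|
| PCFR⁺ | 4 | 3.45 |
| SAPCFR⁺ | 10/3 | 3.08 |
| Best schedule ($\alpha=1$) | 3 | 3 |

**How much asymmetry can gain.** Comparing Theorems 4.1 and 4.2 over all budgets gives the exact price of fixing $\alpha$.

**Theorem 4.3.** [Proof is in Appendix C.] For $0\le\alpha<1$,
$$\sup_{V,P>0}\frac{W_\alpha(V,P)}{W_*(V,P)}=\max\Big\{\Big(1+\frac1{(1+\alpha)^2}\Big)^{1/4},\ \frac1{\sqrt{1-\alpha^2}}\Big\}.$$
For $\alpha\ge1$, the supremum is infinite.

In particular, every run of PCFR⁺ satisfies
$$\mathrm{Reg}_T\le2^{1/4}\min_{\alpha\ge0}\sqrt{\frac{V_T}{1+\alpha}+\alpha P_T}\le2^{3/4}(V_TP_T)^{1/4}.$$
This improves the known bound $\sqrt{V_T}$ by an unbounded factor as $V_T/P_T\to\infty$. The two terms in Theorem 4.3 cross at $\alpha\approx0.426$. This is the best fixed asymmetry by this criterion, with factor about $1.105$.

### 4.3 The Cost of a Large Asymmetry

Let $C_\alpha(T)$ be the supremum of $\mathrm{Reg}_T/\sqrt{V_T}$ over runs of length $T$ with $V_T>0$. It measures how well the algorithm exploits accurate predictions.

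**Theorem 4.4.** [Proof is in Appendix D.] Fix $\alpha\in[0,\infty)$. As $T\to\infty$,
$$C_\alpha(T)=\begin{cases}(1-\alpha^2)^{-1/2}-o(1),&\alpha<1,\\ \Theta(T^{1/6}),&\alpha=1,\\ \Theta(\sqrt T),&\alpha>1.\end{cases}$$
The implied constants depend only on $\alpha$, and the lower bounds use two actions.

Thus, under the budget $V_T\le1$, the regret of PCFR⁺ is at most $1$, whereas that of SAPCFR⁺ can be $\Omega(\sqrt T)$.

### 4.4 Attaining the Lower Bound Online

Meng et al. use $\alpha^t=\min\{\sqrt{V_{t-1}/P_{t-1}},5\}$. We subtract one, remove the cap and regularize the ratio.

**Theorem 4.5.** [Proof is in Appendix E.] Suppose that $\|r^t\|^2\le E$ for all $t$, where $E>0$ is known. With
$$\alpha^t=\Big[\sqrt{\tfrac{E+V_{t-1}}{E+P_{t-1}}}-1\Big]^+,$$
we have
$$\mathrm{Reg}_T\le\sqrt{W_*(V_T+E,P_T+E)^2+5\sqrt{E(V_T+E)}}.$$

Since $W_*(V,P)^2\ge\sqrt{V\min\{V,P\}}$, this bound is $(1+o(1))W_*(V_T,P_T)$ as $\min\{V_T,P_T\}/E\to\infty$. Theorem 4.1 holds in the same regime, so the leading constant is optimal.

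## 5 Hard Instances in Games

In self-play, counterfactual values are produced by the other infosets and not by an adversary. This restriction does not remove our examples.

**Theorem 5.1.** [Proof is in Appendix F.] Let $u^1,\dots,u^T\in\mathbb R^2$, and fix either simultaneous or alternating updates. There are $\lambda>0$ and a two-player zero-sum perfect-recall game, with $O(T)$ histories and payoffs in $[-1,1]$, that has the following property. Run APCFR⁺ with arbitrary schedules at all infosets. Then the root infoset receives the values
$$0,\ \lambda u^1,\ \dots,\ \lambda u^T,$$
up to adding a multiple of $\mathbf 1$ at each iteration.

The added multiples and the idle first iteration do not affect $\mathrm{Reg}$, $V$ or $P$. Hence every lower bound in Section 4 is realized at an infoset in self-play, up to a common scaling.

## 6 Conclusions

For given budgets on inaccuracy and movement, the optimally tuned APCFR⁺ bound is exactly the best that any schedule can guarantee. PCFR⁺ already achieves it within the sharp factor $2^{1/4}$, while a fixed $\alpha\ge1$ can lose a polynomial factor in $T$. An explanation of larger gains must therefore use more than these two budgets. One candidate is that asymmetry reduces $V$ and $P$ themselves, as Meng et al. observe experimentally.

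## A Proof of Theorem 4.1

We first reduce lower bounds to a scalar calculation. A *core* $(z_1;w_1,\dots,w_m)$ consists of a height $z_1\ge0$ and real entries with $w_m<0$, such that the recursion $z_{j+1}=[z_j+w_j]^+$ ends at $z_{m+1}=0$. With $w_0=0$, define
$$\bar V=\sum_{j=1}^m(w_j-w_{j-1})^2,\qquad \bar P=\sum_{j=1}^m(z_{j+1}-z_j)^2,\qquad \bar G=-z_1^2-2\sum_{j=1}^m[z_j+\beta w_{j-1}]^+w_j .$$

**Lemma A.1.** Fix $\beta$ and a core with $\bar P,\bar G>0$. For all $V,P>0$ and $\delta\in(0,1)$, there is a two-action sequence on which $V_T\le V$, $P_T\le P$, $\max_t\|r^t\|^2\le\delta\min\{V,P\}$, and
$$\mathrm{Reg}_T\ge(1-\delta)\sqrt{\bar G\min\{V/\bar V,\ P/\bar P\}}.$$
If $m=1$, a single sequence works for all schedules.

*Proof.* **Padding the core.** For $K\ge2$, form a block $b_1,\dots,b_L$ from the following parts, in order:

1. a rise of $K$ entries equal to $z_1/K$, followed by one zero;
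2. the entries $w_1,\dots,w_m$;
3. a return with entries $w_m(1-j/K)$ for $j=1,\dots,K$.

Put $b_0=\zeta_1=0$ and $\zeta_{j+1}=[\zeta_j+b_j]^+$. Let $\beta_j$ be the weight used at position $j$. Then
$$\sum_j(b_j-b_{j-1})^2=\bar V+O(1/K),\qquad \sum_j(\zeta_{j+1}-\zeta_j)^2=\bar P+O(1/K),$$
$$G:=-2\sum_j[\zeta_j+\beta_jb_{j-1}]^+b_j=\bar G+O(1/K).$$
For the last identity, the rise contributes $-z_1^2+O(1/K)$ and the return contributes zero, whatever the weights in $[0,1]$. If $m=1$, the only weight inside the core multiplies zero, so the estimate is uniform over schedules. Fix a small $\varepsilon\in(0,\bar G)$, and choose $K$ so that all three errors are below $\varepsilon/2$.

**Repeating the block.** Present the values $(2\rho_0,0)$ and $(0,0)$. This gives $R=(\rho_0,0)$ and last instantaneous regret zero, with inaccuracy $4\rho_0^2$ and movement $\rho_0^2$. Then present $N$ copies of $(0,b_1),\dots,(0,b_L)$.

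Consider a copy that starts from $R=(\rho,0)$ with $\rho\ge\rho_0$ and last instantaneous regret zero. The constants below depend only on the block. If $x$ is the probability of action 2 at position $j$, then $r=(-xb_j,(1-x)b_j)$. So $\hat R(1)=\rho+O(1)$ and $\hat R(2)=O(1)$ throughout the copy. It follows that
$$x=\hat R(2)/\rho+O(\rho^{-2}),\qquad r=(0,b_j)+O(1/\rho).$$
Clipping is 1-Lipschitz, so
$$R(2)=\zeta_j+O(1/\rho),\qquad \hat R(2)=[\zeta_j+\beta_jb_{j-1}]^++O(1/\rho).$$

The first entry of the return is negative and meets a height $O(1/\rho)$. For large $\rho_0$, it resets $R(2)$ to exactly zero, where it stays. The copy therefore ends with $r=0$ and $R=(\rho',0)$, where
$$\rho'=\rho+\frac{G}{2\rho}+O(\rho^{-2}),\qquad \rho'^2=\rho^2+G+O(1/\rho).$$
For large $\rho_0$, we have $\rho'>\rho$, so the argument applies to every copy.

The first coordinate is never clipped and thus equals the true regret of action 1. Taking $\rho_0$ large enough gives, for all $N$,
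$$V_T\le4\rho_0^2+N(\bar V+\varepsilon),\qquad P_T\le\rho_0^2+N(\bar P+\varepsilon),\qquad \mathrm{Reg}_T\ge\sqrt{N(\bar G-\varepsilon)}.$$
Scale the values by the largest factor that keeps the first two bounds within the budgets. This factor tends to zero as $N\to\infty$, while the unscaled $\|r^t\|$ stay bounded. Small $\varepsilon$ and large $N$ give the lemma. ∎

To prove Theorem 4.1, use the core $(1;-M)$ with $M=\max\{1,\sqrt{V/P}\}$. It has $m=1$, $\bar V=M^2$, $\bar P=1$ and $\bar G=2M-1$. Hence $\bar G\min\{V/\bar V,P/\bar P\}=W_*(V,P)^2$. ∎

## B Proof of Theorem 4.2

**Upper bound.** Write $A=A_\alpha(\gamma)$ and
$$y=\frac1{1+\gamma},\quad c=\gamma-1+y=\frac{(1-y)^2}{y},\quad \mu=c+\beta,\quad \nu=\beta-y,\quad B=\mu+\nu=\gamma+2\beta-1>0.$$
The two expressions for $A$ agree because $yB+\nu^2=\beta^2+cy$. From $A=y+\nu^2/B$ we get $\beta-A=\mu\nu/B$ and $A+c=\mu^2/B$. Comparing coefficients gives the identity
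$$A(r-q)^2+cq^2+2\beta qr=yr^2+(\nu r+\mu q)^2/B. \tag{3}$$

Fix an iteration and an action. Write $R,R',p,r$ for the corresponding coordinates of $R^t,R^{t+1},r^{t-1},r^t$. Define the clipped predictions
$$q=\max\{p,-R/\beta\},\qquad q'=\max\{r,-R'/\beta\}.$$
The corresponding coordinate of $\hat R^t$ is $R+\beta q$. Put
$$g=R'^2-R^2-2(R+\beta q)r.$$
By Eq. (1), the sum of $g$ over all actions is $\|R^{t+1}\|^2-\|R^t\|^2$. We claim that
$$g+cq'^2-cq^2\le A(r-p)^2+\gamma(R'-R)^2. \tag{4}$$

Eq. (3) gives
$$A(r-q)^2+\gamma(R'-R)^2+cq^2-g=\frac{(\nu r+\mu q)^2}{B}+\begin{cases}cr^2,&r\ge-R,\\ (R+yr)^2/y,&r\le-R.\end{cases} \tag{5}$$
We always have $|q'|\le|r|$, and $q'=0$ when $r\le-R$. So Eq. (4) holds with $q$ in place of $p$.

It remains to treat $p\ne q$, in which case $p<q=-R/\beta\le-R$. If $r\ge q$, then $|r-p|\ge|r-q|$ and Eq. (4) follows. If $r<q$, then $R'=q'=0$ and $g=-R^2$, so the left side of Eq. (4) is nonpositive.

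Now sum Eq. (4) over actions and iterations. The terms $cq^2$ telescope, start at zero and are nonnegative. This proves the upper bound.

**Matching cores.** Let $\theta=\nu/\mu$. Since $\mu+\nu>0$ and $\mu-\nu=c+y>0$, we have $|\theta|<1$.

**Lemma B.1.** Suppose that $\theta\le0$ or $\theta+\beta\theta^2\le y$. Then there is a sequence of cores along which
$$\bar V\to\frac{1+\theta}{1-\theta},\qquad \bar P\to y^2+\frac{\theta^2}{1-\theta^2},\qquad \bar G-A\bar V-\gamma\bar P\to0 .$$

*Proof.* For $J\ge1$, use the entries $-(-\theta)^i$ for $i=J,J-1,\dots,0$. Choose the initial height so that the height before the entry with index $i$ is
$$h_i=y+\sum_{l=1}^i(-\theta)^l.$$
The last entry is $-1$ and meets the height $y\le1$, so the final height is zero.

We check that all $h_i$ and all predicted heights $h_i-\beta(-\theta)^{i+1}$ are nonnegative.

- If $\theta\ge0$, they are at least $y-\theta-\beta\theta^2\ge0$.
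- If $\theta<0$, then $h_i\ge y+|\theta|$ for $i\ge1$, which suffices. For $i=0$, we have $y+\beta\theta=(cy+\beta^2)/\mu>0$.

Thus $q=p$ at every step, and $q'=r$ at every step but the last. At every step but the first, $q=-\theta r$, so $\nu r+\mu q=0$. At the last step, $R+yr=0$. By Eq. (5), Eq. (4) is an equality except at the first step, where the slack is $\nu^2\theta^{2J}/B$.

The sum of $g$ over the core is $\bar G$, and the term $cq^2$ starts and ends at zero. This gives the third limit as $J\to\infty$. The first two limits are geometric sums. ∎

Suppose that $\gamma$ satisfies the condition of Lemma B.1 and that its limiting ratio $\bar V/\bar P$ equals $V/P$. Then Lemma A.1 gives $W_\alpha(V,P)^2\ge AV+\gamma P$. We find such a $\gamma$ in each case.

*The case $\alpha\ge1$.* Here $\beta\le1/2$, so
$$\frac\theta y=\frac{\beta-y}{(1-y)^2+\beta y}\le\frac12 .$$
The condition therefore holds for every admissible $\gamma$. As $\gamma\downarrow1-2\beta$, we have $\theta\to-1$ and the ratio tends to $0$. As $\gamma\to\infty$, we have $\theta,y\to0$ and the ratio tends to infinity. By continuity, every positive ratio occurs.

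*The case $\alpha=0$.* For $\gamma\in[0,1]$, we have $y\ge1/2$ and $0\le\theta=y(1-y)/(1-y+y^2)\le1/3$, so the condition holds. The ratio is $1$ at $\gamma=0$ and $16/3$ at $\gamma=1$, and it takes every value in between. For $V\le P$, Theorem 4.1 matches the upper bound $V$ given by $\gamma=0$. ∎

## C Proof of Theorem 4.3

Let $\alpha<1$. Note that $A_\alpha(0)=\beta^2/(2\beta-1)=1/(1-\alpha^2)$. Put
$$\Lambda=\max\Big\{\sqrt{1+\beta^2},\ \frac{\beta^2}{2\beta-1}\Big\}.$$
We show that $\sup W_\alpha^2/W_*^2=\Lambda$.

**Upper bound.** Let $\alpha'$ attain the minimum defining $W_*(V,P)$, and apply Theorem 4.2 with $\gamma=\Lambda\alpha'$. It suffices to show that $A_\alpha(\gamma)\le\Lambda/(1+\alpha')=\Lambda^2/(\Lambda+\gamma)$. This is equivalent to
$$\beta^2\Lambda+\gamma\Big(\beta^2+\frac{\gamma(\Lambda+\gamma)}{(1+\gamma)^2}\Big)\le\Lambda^2(2\beta-1)+\gamma\Lambda^2 .$$
The first term on the left is at most the first term on the right, by the definition of $\Lambda$. For the second terms, use
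$$\frac{\gamma(\Lambda+\gamma)}{(1+\gamma)^2}\le\max\{1,\Lambda/2\},\qquad \beta^2+\max\{1,\Lambda/2\}\le\Lambda^2 .$$
The last inequality follows from $\Lambda^2\ge1+\beta^2$ when $\Lambda\le2$, and from $1+\Lambda/2\le\Lambda^2$ otherwise.

**Lower bound.** For $M\ge1$, the core $(1-\beta;\ \beta,-M)$ has
$$\bar V=M^2+O(M),\qquad \bar P=1+\beta^2,\qquad \bar G=2(1+\beta^2)M+O(1).$$
Hence $W_*(\bar V,\bar P)^2=2M\sqrt{1+\beta^2}+O(1)$. Letting $M\to\infty$ in Lemma A.1 shows that the supremum is at least $\sqrt{1+\beta^2}$.

Next, at $\gamma=0$ we have $\theta=-\alpha\le0$. Lemmas B.1 and A.1 give
$$W_\alpha(V,P)^2\ge\frac{V}{1-\alpha^2}\quad\text{for all sufficiently large }P/V. \tag{6}$$
For such budgets $W_*^2=V$, so the supremum is also at least $1/(1-\alpha^2)$.

For $\alpha\ge1$, the claim follows from $W_*\le\sqrt V$ and the lower bound in Appendix D. ∎

## D Proof of Theorem 4.4

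For $\alpha<1$, combine Theorem 4.2 at $\gamma=0$ with Eq. (6). The limit exists because prepending zero values shows that $C_\alpha(T)$ is nondecreasing. From now on, let $\alpha\ge1$.

**Upper bound.** Let $\rho=\max_{t\le T+1}\|R^t\|$ and $s=\rho/\sqrt{V_T}$. Checking each coordinate gives $\|R^{t+1}-R^t\|^2\le\langle r^t,R^{t+1}-R^t\rangle$. Summation by parts and the Cauchy–Schwarz inequality then yield
$$P_T\le\sum_{t=1}^T\langle r^t-r^{t-1},R^{T+1}-R^t\rangle\le2\rho\sqrt{TV_T}. \tag{7}$$
Theorem 4.2 applies to every prefix of the run, so $\rho^2\le A_\alpha(\gamma)V_T+\gamma P_T$.

For $\alpha>1$, take $\gamma=\alpha$. Eq. (7) gives $s^2\le1+2\alpha s\sqrt T$, so $s\le1+2\alpha\sqrt T$.

For $\alpha=1$, we have $A_1(\gamma)\le\frac1{4\gamma}+\frac14$. Optimizing over $\gamma$ gives $\rho^2\le V_T/4+\sqrt{V_TP_T}$. Eq. (7) then gives $s^2\le\frac14+\sqrt{2s}\,T^{1/4}$, so $s\le2T^{1/6}$.

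**One cycle of the lower bound.** Let $K\ge1$ be an integer. Suppose that $R=(16K^2,0)$ and that the last instantaneous regret is zero. Consider the $4K$ numbers $w_j$ given by
$$1,2,\dots,K,\quad K,\dots,2,1,\quad -2,-4,\dots,-2K,\quad -2(K-1),\dots,-2,0 .$$
At step $j$, present the values
$$u=\big(-\hat R(2)w_j/\hat R(1),\ w_j\big).$$
Then $\langle u,\sigma\rangle=0$, so $r=u$.

The second coordinate of $R$ rises to $K(K+1)$ and returns exactly to zero at step $3K$. Throughout the cycle,
$$|w_j|\le2K,\qquad |w_j-w_{j-1}|\le3,\qquad \hat R(2)\le3K^2.$$
As long as $\hat R(1)\ge8K^2$, we have $|r(1)|\le3K/4$. Then $R(1)$ stays within $3K^2$ of $16K^2$. By induction, $\hat R(1)\ge8K^2$ holds for the whole cycle.

Between consecutive steps, $\hat R(2)$ changes by at most $5K$ and $\hat R(1)$ by at most $3K$. So $r(1)$ changes by at most
$$\frac{3K^2\cdot3+2K\cdot5K}{8K^2}+\frac{6K^3\cdot3K}{64K^4}<3 .$$
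The cycle therefore adds at most $18\cdot4K=72K$ to the inaccuracy.

When neither clipping is active, the quantity $g$ of Appendix B equals
$$r^2-2\beta pr=(1-2\beta)r^2+\beta(r-p)^2+\beta(r^2-p^2).$$
This formula applies to action 1 throughout the cycle. Its total contribution is nonnegative because $\beta\le1/2$ and the initial $p$ is zero. The formula also applies to action 2 during the first $3K$ steps, after which its $g$ is zero. Hence $\|R\|^2$ grows by at least
$$(1-2\beta)K^3+4\beta K^2 .$$

Now rescale the cycle to start from $R=(\sqrt Z,0)$. It adds at most $Z/K^3$ to the inaccuracy. It ends with $r=0$ and $R=(\sqrt{Z'},0)$, where
$$(1+\eta K^{-d})Z\le Z'\le2Z .$$
Here $(d,\eta)=(1,(1-2\beta)/256)$ if $\alpha>1$, and $(d,\eta)=(2,1/128)$ if $\alpha=1$.

**Concatenating cycles.** The values $(2,0)$ and $(0,0)$ give $Z_0=1$. Run successive cycles with $K_i=\lceil Z_i^{1/4}\rceil$. Then
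$$Z_{i+1}-Z_i\ge\tfrac\eta4Z_i^{1-d/4},$$
so $Z_i\to\infty$. Put $\tau=(1+d)/4$. Both the length and the inaccuracy of cycle $i$ are
$$O(Z_i^{1/4})=O\big(Z_i^{\tau-1}(Z_{i+1}-Z_i)\big).$$
Since $Z_{i+1}\le2Z_i$, comparison with an integral shows that both totals are $O(Z_i^\tau)$ after $i$ cycles.

Given $T$, stop after the last cycle completed by time $T$, say the $i$-th, and pad with zero values. The next cycle would not fit, so $T=O(Z_{i+1}^\tau)=O(Z_i^\tau)$. Action 1 is never clipped, so its regret is $\sqrt{Z_i}$. Therefore
$$\mathrm{Reg}_T^2/V_T=\Omega(Z_i^{1-\tau})=\Omega\big(T^{(1-\tau)/\tau}\big).$$
This is $\Omega(T)$ for $d=1$ and $\Omega(T^{1/3})$ for $d=2$. ∎

## E Proof of Theorem 4.5

Let $e_t=\|r^t-r^{t-1}\|^2\le4E$ and $d_t=\|R^{t+1}-R^t\|^2\le E$, and set $e_0=d_0=E$. Write $\tilde V_t=E+V_t$ and $\tilde P_t=E+P_t$. On $(0,1]$, define
$$f_t(\beta)=\beta e_t+(1/\beta-1)d_t\ge0 .$$
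The weight $\beta^t=\min\{1,(\tilde P_{t-1}/\tilde V_{t-1})^{1/2}\}$ minimizes $\sum_{s<t}f_s$. The be-the-leader induction (Kalai and Vempala 2005) gives
$$\sum_{t=0}^Tf_t(\beta^{t+1})\le\min_\beta\sum_{t=0}^Tf_t(\beta)=W_*(\tilde V_T,\tilde P_T)^2 .$$

Both $\tilde V_t$ and $\tilde P_t$ are nondecreasing, so
$$\beta^t-\beta^{t+1}\le1-\sqrt{\tilde V_{t-1}/\tilde V_t}\le\frac{e_t}{\tilde V_t},\qquad \frac1{\beta^t}-\frac1{\beta^{t+1}}\le\sqrt{\tilde V_T}\big(\tilde P_{t-1}^{-1/2}-\tilde P_t^{-1/2}\big).$$
Consequently,
$$\sum_{t=1}^T\big(f_t(\beta^t)-f_t(\beta^{t+1})\big)\le4E\ln(\tilde V_T/E)+\sqrt{E\tilde V_T}\le5\sqrt{E\tilde V_T}.$$
Eq. (2) states that $\mathrm{Reg}_T\le(\sum_{t=1}^Tf_t(\beta^t))^{1/2}$, and the theorem follows. ∎

## F Proof of Theorem 5.1

**The game.** Let $n=2T+2$. There are signs $s_1,\dots,s_n\in\{+1,-1\}$, and we set $s_0=1$. Player 0 owns the odd-numbered signs, and player 1 owns the even-numbered signs.

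1. At the root, player 1 chooses $a\in\{1,2\}$.
2. Chance chooses $k\in\{1,\dots,n\}$ uniformly.
3. The owners of $s_{k-1}$ and $s_k$ choose these signs, with player 0 moving first. If $k=1$, only $s_1$ is chosen. Each mover observes only the index of its own sign, and player 1 also remembers $a$.
4. The owner of $s_k$ wins $\omega_{k,a}s_{k-1}s_k$ from the other player.

Here
$$\omega_{k,a}=\frac{n+1-k+\xi_{k,a}}{n+2},$$
where the numbers $\xi_{k,a}\in[-\frac14,\frac14]$ are chosen below. The $\omega_{k,a}$ lie in $(0,1)$ and strictly decrease in $k$. The game has perfect recall and $O(T)$ histories.

**The signs act as a clock.** Let $\bar s_k$ be the current expectation of $s_k$, given $a$. The counterfactual value of choosing $s_k=s$ is
$$\frac sn\big(\omega_{k,a}\bar s_{k-1}-\omega_{k+1,a}\bar s_{k+1}\big),$$
where the second term is absent for $k=n$. For player 0, this expression is averaged over the root strategy.

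We claim that at all times there is an index $j$ with the following properties. Signs $1,\dots,j$ are played as $+1$, and their implicit regret is positive on $+1$ and zero on $-1$. All later signs have seen only zero regrets and are played uniformly.

The claim holds initially with $j=0$. An update affects the signs as follows.

- A sign $k\le j$ strictly prefers $+1$. Its instantaneous regret is zero on $+1$ and negative on $-1$, so its implicit regret and strategy are unchanged.
- Sign $j+1$ strictly prefers $+1$ and is currently uniform. When updated, it receives a regret vector $(d,-d)$ with $d>0$. It then plays $+1$, whatever its asymmetry.
- Every later sign receives zero values.

So $j$ increases by one exactly when the owner of $s_{j+1}$ is updated.

Let $j_t$ be the value of $j$ at the $t$-th update of player 1. It is $t-1$ under simultaneous updates. Under alternation, it is $2t-1$ if player 0 is updated first and $\max\{0,2t-3\}$ otherwise. In each case, $j_1<\dots<j_{T+1}\le n$, independently of $\xi$ and of all schedules.

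**The values at the root.** At its $t$-th update, the root receives the value
$$\frac1n\sum_{k\le j_t}(-1)^k\omega_{k,a}$$
for action $a$. Let $D_0=0$ and $D_t=u^t(2)-u^t(1)$. Set all $\xi_{k,a}$ to zero, except that for $t=1,\dots,T$,
$$\xi_{j_{t+1},2}=(-1)^{j_{t+1}}\,n(n+2)\,\lambda\,(D_t-D_{t-1}).$$
For small enough $\lambda>0$, these numbers lie in $[-\frac14,\frac14]$. The two root values then differ by $0$ at the first update and by $\lambda D_t$ at update $t+1$. ∎

## G Limitations

Our lower bounds concern the counterfactual regret at one infoset, which is the quantity bounded by Eq. (2). They are not lower bounds on exploitability, and the games in Theorem 5.1 depend on the horizon. The factor $2^{1/4}$ compares worst cases under equal budgets. On a particular game, two algorithms can produce different $V_T$ and $P_T$, so their regrets may differ by more. Finally, for $\alpha<1$ we determine the largest ratio $W_\alpha/W_*$ exactly, but not $W_\alpha(V,P)$ at every pair of budgets.
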